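# Sharp Small-Energy Limits of Guaranteed $\mathcal L_2$-Performance Conditions for Nonlinear Quadratic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Merola, Cosentino, Colacino and Amato gave Linear Matrix Inequality (LMI) conditions bounding the $\mathcal L_2$-gain of a quadratic system under linear feedback, for disturbances of bounded energy. We determine how far such bounds can be improved as the energy bound $E$ tends to zero, in terms of the excess of the gain over the $\mathcal H_\infty$ norm of the linearization. For a closed loop of order $n$ with constant norm-bounded uncertainty and a robustly stable linearization, the true excess is $O(E^{2n/(4n-1)})$, and this exponent is sharp. For a closed loop without uncertainty, whose linearization is minimal and has a single nondegenerate peak, we prove the following under explicit conditions on the quadratic terms: i) if the peak is at zero frequency, the true excess has order $E^{2/3}$, whereas both the LMIs and the best storage function of the state give $E^{1/2}$; ii) otherwise, the LMIs give $E^{1/2}$, the best storage function gives $E$, and the true order is $E^2$. The leading constants of the true gain are computed. A second-order plant shows that the gap in i) survives optimization of the feedback gain. Finally, for a given gain, we provide LMIs that attain the order $E^{2/3}$ in case i).

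## 1 Introduction

This paper asks how much performance is lost when the disturbance rejection of a nonlinear quadratic system (NQS) is certified by a dissipation inequality.

Polytopic LMI conditions for the local stability of NQSs were introduced in [2], and alternatives can be found in [3,4]. In [1], the polytopic approach was extended to the design of *guaranteed $\mathcal L_2$-performance controllers*, which bound the $\mathcal L_2$-gain for all disturbances of at most unit energy. The certificate is a quadratic storage function satisfying a dissipation inequality [5] on a set that contains the reachable set. The established way to tighten such a result is to enlarge the class of storage functions, for instance by sum-of-squares programming [7,8].

As for the true gain, its small-signal limit is the $\mathcal H_\infty$ norm of the linearization [6], and tight energy-dependent gains can be characterized by dynamic programming (see [9]). We are not aware of earlier results giving the sharp rate of this limit under an energy constraint, or a lower bound on the rate attainable by arbitrary storage functions.

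We obtain both. For a closed loop without uncertainty, with a minimal linearization and a regular peak (Definition 3), and under the nondegeneracy condition (5), the excess gain has the following orders. The coefficients $\kappa_s,\kappa_r$ are given in (6)–(7).

| Peak | LMIs of [1], or best quadratic storage function | Best storage function of the state | True gain |
|---|---|---|---|
| static, $\kappa_s\neq0$ | $E^{1/2}$ | $E^{1/2}$ | $E^{2/3}$ |
| resonant, $\kappa_r>0$ | $E^{1/2}$ | $E$ | $E^{2}$ |
| resonant, $\kappa_r<0$ | $E^{1/2}$ | $O(E)$ | $0$ for small $E$ |

Equivalently, for a small prescribed excess $\delta$, the LMIs certify a disturbance energy of order $\delta^2$. In the first two rows, the same controller actually tolerates energies of order $\delta^{3/2}$ and $\delta^{1/2}$.

The reason is that a nearly worst-case disturbance must be narrow-band, hence long and of amplitude much smaller than $\sqrt E$. A storage function of the state must also cover motions that remain at amplitude of order $\sqrt E$ forever, which no admissible disturbance can sustain.

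Several ingredients have precedents. Mean and second-harmonic corrections to the gain under harmonic forcing are derived in [10]. A Sobolev inequality is used in [11] to obtain amplitude-dependent gain bounds. In [12], the sharp Gagliardo–Nirenberg inequality identifies the fixed-energy pulse that maximizes nonlinear conversion in a single-mode resonator. The reduction of a small-mass variational problem to a soliton problem is familiar from dispersive waves [13]. Treating the spent energy as an additional state is an idea from the dynamic programming approach to nonlinear gains.

Section 2 states the problems and collects the preliminary lemmas. Section 3 contains the main results, and Section 4 concludes.

*Notation:* $|\cdot|$ is the Euclidean or spectral norm, $\|\cdot\|_p$ is the $\mathcal L_p(\mathbb R)$ norm, and $\|\cdot\|=\|\cdot\|_2$, with inner product $\langle\cdot,\cdot\rangle$. Signals on $[0,\infty)$ are extended by zero, and $\hat v$ is the Fourier transform of $v$. The letter $c$ denotes positive constants, independent of $E$ and of the signals, which may change at each occurrence. We write $a\asymp b$ if $a/b$ stays between two positive constants as $E\to0$.

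## 2 Problem statement and preliminaries

### 2.1 Uncertain NQSs

Under the feedback $u=Kx$, the plant considered in [1] becomes

$$\dot x=Ax+F(x,x)+Bw,\qquad z=Cx,\qquad x(0)=0,\tag{1}$$

where $x\in\mathbb R^n$ and $F$ is symmetric and bilinear. The plant data also specify a matrix $N(y)$, linear in $y$, with $N(x)x=F(x,x)$. Both $A$ and $F$ depend affinely on a matrix $H$ with $H^TH\le I$, which we take to be constant in time. The system is *nominal* if there is no such dependence.

Throughout, $A$ is Hurwitz for every $H$. We put $G(s)=C(sI-A)^{-1}B$, and assume that $G\ne0$ for some $H$. Except in Section 3.3, $K$ is fixed and $C$ is scaled so that $\max_H\|G\|_{\mathcal H_\infty}=1$.

### 2.2 Problems statement

Let $\mathcal R(E)$ be the set of states that (1) can reach with $\|w\|^2\le E$.

**Definition 1.** The *true gain* $\gamma(E)$ is the supremum of $\|z\|/\|w\|$ over all $H$ and all $0<\|w\|^2\le E$.

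Here $\|z\|$ is taken over the interval of existence, which is $[0,\infty)$ for small $E$ by Lemma 2. The problem of [1], with unit energy and unit gain, is recovered by replacing $(B,C)$ with $(\sqrt E\,B,\ C/(\gamma\sqrt E))$.

Introduce the quadratic form

$$\mathcal Q_{P,g,y}(x,w)=g|w|^2-|Cx|^2-2x^TP\bigl(Ax+N(y)x+Bw\bigr)$$

and a polytope $\mathcal P=\mathrm{conv}\{x_{(i)}\}=\{x: a_k^Tx\le1\ \forall k\}$. For a nominal system, set $P=\gamma^2EX^{-1}$ in [1, Theorem 2]. Apart from the input constraint, its conditions become

$$P\succ0,\qquad P\succeq\gamma^2E\,a_ka_k^T\ \ \forall k,\qquad \mathcal Q_{P,\gamma^2,x_{(i)}}\succ0\ \ \forall i.\tag{2}$$

**Definition 2.** For a nominal system, a *storage function of level $\gamma$* is any function $V:\mathcal R(E)\to[0,\infty)$, with $V(0)=0$, such that

$$V(x(t_1))-V(x(t_0))\le\int_{t_0}^{t_1}\bigl(\gamma^2|w|^2-|z|^2\bigr)dt\tag{3}$$

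along every solution segment contained in $\mathcal R(E)$. We denote by $\gamma_{\rm S}(E)$ the infimum of the levels of all storage functions, and by $\gamma_{\rm Q}(E)$ the infimum over quadratic forms $V$. We denote by $\gamma_{\rm LMI}(E)$ the infimum of the $\gamma$ for which (2) holds for some $P$ and some polytope.

No regularity of $V$ is required. Thus $\gamma_{\rm S}$ limits every method that imposes (3) on a set containing $\mathcal R(E)$. Writing $\delta=\gamma^2-1$ for the *excess*, with the same subscripts, we have

$$\delta(E)\le\delta_{\rm S}(E)\le\delta_{\rm Q}(E)\le\delta_{\rm LMI}(E).\tag{4}$$

Our problem is to find the behavior of these quantities as $E\to0$.

**Remark 1.** The constraints $|u_i|\le u_{i,\max}$ of [1] do not affect the results. The lower bounds hold without them. In the upper bounds, the reachable sets and their bounding ellipsoids have radius $O(\sqrt E)$, so the constraints are met for small $E$.

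For a nominal system, let $\Pi(\omega)=I-G(j\omega)^*G(j\omega)\succeq0$. Its least eigenvalue is $h(\omega)=1-|G(j\omega)|^2$. Choose $\omega_0\ge0$ with $h(\omega_0)=0$ and a unit vector $q\in\ker\Pi(\omega_0)$, real if $\omega_0=0$. Put

$$\Phi_k=(jk\omega_0I-A)^{-1},\qquad \xi=\Phi_1Bq,\qquad \eta=\Phi_1^*C^TC\xi .$$

The nondegeneracy condition mentioned in the Introduction is

$$(\mathrm{Re}\,\eta)^TF(\mathrm{Re}\,\xi,\mathrm{Re}\,\xi)\neq0\quad\text{for some such choice of }\omega_0,q.\tag{5}$$

**Definition 3.** The system has a *regular peak* if $h>0$ away from $\pm\omega_0$, the kernel of $\Pi(\omega_0)$ is one-dimensional, and $h(\omega_0+\nu)=\beta\nu^2+o(\nu^2)$ with $\beta>0$. The peak is *static* if $\omega_0=0$ and *resonant* otherwise.

At a static peak, let

$$\kappa_s=2\eta^TF(\xi,\xi),\tag{6}$$

so that (5) means $\kappa_s\ne0$. At a resonant peak, extend $F$ complex-bilinearly, define the matrix $L(x)$ by $L(x)y=F(x,y)$, and let

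$$\xi_0=\Phi_0F(\xi,\bar\xi),\quad \xi_2=\Phi_2F(\xi,\xi),\quad m_0=\mathrm{Re}\bigl(L(\xi)^T\bar\eta\bigr),\quad m_2=L(\xi)^T\eta .$$

For $k=0,2$, put $\Pi_k=\Pi(k\omega_0)\succ0$ and $b_k=B^T\Phi_k^*(C^TC\xi_k+2m_k)$, and define

$$\sigma_k=|C\xi_k|^2+4\,\mathrm{Re}(m_k^*\xi_k)+b_k^*\Pi_k^{-1}b_k,\qquad \kappa_r=\sigma_0+\tfrac12\sigma_2.\tag{7}$$

### 2.3 Some ancillary results

We first recall two classical facts.

**Lemma 1.** i) (Kalman–Yakubovich–Popov [15].) Let $A$ be Hurwitz and $(A,B)$ controllable. If $|\tilde C(j\omega I-A)^{-1}B+\tilde D|\le1$ for all $\omega$, then some symmetric $P$ satisfies $2x^TP(Ax+Bw)\le|w|^2-|\tilde Cx+\tilde Dw|^2$ for all $x,w$.

ii) (Sz.-Nagy [14].) For $\phi\in H^1(\mathbb R)$,

$$\|\phi\|_3^3\le(36/125)^{1/4}\|\phi\|^{5/2}\|\phi'\|^{1/2},\qquad \|\phi\|_4^4\le3^{-1/2}\|\phi\|^3\|\phi'\|,$$

with equality for multiples of dilates of $\mathrm{sech}^2$ and $\mathrm{sech}$, respectively.

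Maximizing over $\|\phi'\|$ in ii) gives, for $k\ge0$ and $\beta>0$,

$$\sup_{\|\phi\|\le1}\bigl(k\|\phi\|_3^3-\beta\|\phi'\|^2\bigr)=\frac{3^{5/3}k^{4/3}}{20\,\beta^{1/3}},\qquad \sup_{\|\phi\|\le1}\bigl(k\|\phi\|_4^4-\beta\|\phi'\|^2\bigr)=\frac{k^2}{12\beta}.\tag{8}$$

For $k>0$, both suprema are attained with $\|\phi\|=1$.

Let $\mathcal G$ be convolution with $e^{At}\mathbf 1_{t\ge0}$. This operator and its adjoint are bounded on every $\mathcal L_p$ and from $\mathcal L_2$ to $\mathcal L_\infty$. By compactness, the bounds are uniform in $H$. To $w\in\mathcal L_2(\mathbb R)$ we associate the signals

$$x_1=\mathcal GBw,\qquad x_2=\mathcal GF(x_1,x_1),\qquad y_1=\mathcal G^*C^TCx_1$$

and the forms, of degrees two, three and four,

$$D(w)=\|w\|^2-\|Cx_1\|^2,\quad J_3(w)=2\langle y_1,F(x_1,x_1)\rangle,\quad J_4(w)=\|Cx_2\|^2+4\langle L(x_1)^Ty_1,x_2\rangle .$$

Note that $D(w)=\langle\Pi w,w\rangle$, where $\Pi$ acts as a Fourier multiplier. With $a=\|x_1\|_\infty$, Hölder's inequality gives

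$$|J_3(w)|\le ca\|w\|^2,\qquad |J_4(w)|\le ca^2\|w\|^2,\qquad \|x_1\|_5^5\le ca^3\|w\|^2.\tag{9}$$

**Lemma 2.** There are $\rho_0,\epsilon_0>0$ with the following properties, uniformly in $H$. If $\|w\|\le\epsilon_0$, the solution of (1) satisfies $\|x\|_\infty\le c\|w\|\le\rho_0$. Whenever $w\in\mathcal L_2$ and $\|x\|_\infty\le\rho_0$, the norms $\|x\|_\infty$ and $\|x_1\|_\infty$ differ by at most a factor of two, and

$$\|z\|^2-\|w\|^2=-D(w)+J_3(w)+J_4(w)+O(\|x_1\|_5^5).\tag{10}$$

*Proof.* Since $x=x_1+\mathcal GF(x,x)$, we have $\|x-x_1\|_p\le c_0\|x\|_\infty\|x\|_p$ on each interval $[0,T]$. Let $\rho_0=1/(2c_0)$. As long as $|x|\le\rho_0$, we get $\frac23\|x_1\|_p\le\|x\|_p\le2\|x_1\|_p$ on $[0,T]$. A continuity argument, together with $\|x_1\|_\infty\le c\|w\|$, proves the assertions on $\|x\|_\infty$.

Put $x_3=2\mathcal GF(x_1,x_2)$ and $\varrho_k=x-\sum_{i<k}x_i$. Then

$$\varrho_2=\mathcal GF(x,x),\qquad \varrho_3=\mathcal GF(\varrho_2,x+x_1),\qquad \varrho_4=\mathcal G\bigl(2F(x_1,\varrho_3)+F(\varrho_2,\varrho_2)\bigr).$$

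Hence $x_k$ and $\varrho_k$ have $\mathcal L_{5/k}$ norm at most $c\|x_1\|_5^k$. The remainder in (10) equals

$$\langle Cx_1,C\varrho_4\rangle+\langle Cx_2,C\varrho_3\rangle+\langle Cx_3,C\varrho_2\rangle+\langle C\varrho_4,Cx\rangle,$$

and Hölder's inequality completes the proof. ∎

Scaling a fixed $w$ to zero in (10) shows that $\gamma(E)\ge\|G\|_{\mathcal H_\infty}$. Thus $\delta(E)\ge0$.

The next lemma shows that nearly worst-case disturbances produce small amplitudes.

**Lemma 3.** If $\|v\|=1$ and $d=D(v)$, then $\|\mathcal GBv\|_\infty\le c\,d^{1/(4n)}$, uniformly in $H$.

*Proof.* The eigenvalues of $\Pi(\omega)$ lie in $[0,1]$. By a Schur complement,

$$h(\omega)\ge\det\Pi(\omega)=\frac{|\det(j\omega I-\mathcal M)|}{|\det(j\omega I-A)|^2},\qquad \mathcal M=\begin{pmatrix}A&BB^T\\-C^TC&-A^T\end{pmatrix}.$$

Let $Z$ be the set of imaginary parts of the $2n$ eigenvalues of $\mathcal M$. The numerator is at least $\mathrm{dist}(\omega,Z)^{2n}$. Outside a fixed bounded interval $h\ge1/2$, and inside it the denominator is bounded. Therefore $h\ge c\min\{1,\mathrm{dist}(\omega,Z)^{2n}\}$, and in particular $0<d\le1$. Fourier inversion and the Cauchy–Schwarz inequality give

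$$\|\mathcal GBv\|_\infty^2\le c\int\frac{d\omega}{(1+\omega^2)(h+d)}\int(h+d)|\hat v|^2d\omega\le c\,d^{\frac1{2n}-1}\cdot d.\qquad∎$$

Now assume a regular peak. Fix $\theta>0$ so small that, on the band $|\omega-\omega_0|\le\theta$, the eigenvalue $h(\omega)$ is simple and has a smooth unit eigenvector $q(\omega)$ with $q(\omega_0)=q$. In the static case, take $q(-\omega)=\overline{q(\omega)}$. In the resonant case, require $3\theta<\omega_0$. Constants may now depend on $\theta$.

Let $v\in\mathcal L_2(\mathbb R)$ be real with $\|v\|=1$, and put $d=D(v)$. Split $v=v_0+r$, where $\hat v_0=q(\omega)q(\omega)^*\hat v$ on the band, $\hat v_0(-\omega)=\overline{\hat v_0(\omega)}$, and $\hat v_0=0$ elsewhere. The *envelope* $\phi$ of $v$ is defined by

$$\hat\phi(\nu)=q(\omega_0+\nu)^*\hat v(\omega_0+\nu)\,\mathbf 1_{|\nu|\le\theta}$$

in the static case, where $\phi$ is real, and by $\sqrt2$ times this expression in the resonant case. Then $\|\phi\|=\|v_0\|\le1$, and

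$$d=D(v_0)+D(r),\quad D(r)\ge c\|r\|^2,\quad D(v_0)=\frac1{2\pi}\int h(\omega_0+\nu)|\hat\phi|^2d\nu\ge\beta_\theta\|\phi'\|^2,\tag{11}$$

where $\beta_\theta\to\beta$ as $\theta\to0$. In the resonant case we also set $\psi=\phi e^{j\omega_0t}$ and write

$$[u]=\sqrt2\,\mathrm{Re}(\psi u),\qquad [u_0,u_2]=|\psi|^2u_0+\mathrm{Re}(\psi^2u_2),\qquad r^0=[\Pi_0^{-1}b_0,\Pi_2^{-1}b_2].$$

By (10), the disturbance $w=\epsilon v$, if it vanishes for $t<0$ and $\epsilon\le\epsilon_0$, gives

$$\frac{\|z\|^2}{\|w\|^2}-1=\Lambda,\qquad \Lambda:=-d+\epsilon J_3(v)+\epsilon^2J_4(v)+O(\epsilon^3\|\mathcal GBv\|_5^5).\tag{12}$$

**Lemma 4.** Uniformly in real unit $v\in\mathcal L_2(\mathbb R)$ and $\epsilon\le1$, we have at a static regular peak

$$\Lambda=-d+\epsilon\kappa_s\int\phi^3dt+O(\epsilon\sqrt d+\epsilon^2),\tag{13}$$

and at a resonant regular peak

$$\Lambda=-D(v_0)-D(r-\epsilon r^0)+\epsilon^2\kappa_r\|\phi\|_4^4+O\bigl(\epsilon d+\epsilon^3\|\phi\|_4^4\bigr).\tag{14}$$

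*Proof.* Write $f\simeq g$ when $\|f-g\|=O(\sqrt d)$. This relation is preserved by bounded multipliers and by bilinear products of uniformly bounded signals.

By (11), $\|r\|+\|\phi'\|=O(\sqrt d)$. Since $\phi$ is band-limited, $\|\phi\|_\infty\le c$. Hence each $\chi\in\{\phi,\phi^2,|\phi|^2\}$ has $\|\chi'\|=O(\sqrt d)$. By Plancherel's theorem, a Lipschitz multiplier $M$ maps $\chi e^{j\omega t}u$ to $\chi e^{j\omega t}M(\omega)u$, up to an $\mathcal L_2$ error of at most $c\|\chi'\|\,|u|$.

*Static case.* These rules give $v\simeq\phi q$, $x_1\simeq\phi\xi$ and $y_1\simeq\phi\eta$. Thus $J_3(v)=\kappa_s\int\phi^3+O(\sqrt d)$, and (13) follows from (9).

*Resonant case.* Here $v\simeq v_0\simeq[q]$. Every real bilinear map $T$ satisfies

$$T([u],[u'])=[\mathrm{Re}\,T(u,\bar u'),\,T(u,u')].$$

Therefore the signals associated with either $v$ or $v_0$ satisfy

$$x_1\simeq[\xi],\qquad y_1\simeq[\eta],\qquad x_2\simeq[\xi_0,\xi_2],\qquad L(x_1)^Ty_1\simeq[m_0,m_2].$$

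Also, $\Pi r^0\simeq[b_0,b_2]$. The spectra of $|\psi|^2$, $\psi^2$ and $\bar\psi^2$ are disjoint, so

$$\langle[u_0,u_2],[u_0',u_2']\rangle=\bigl(u_0^Tu_0'+\tfrac12\mathrm{Re}(u_2^*u_2')\bigr)\|\phi\|_4^4 .$$

By (7), it follows that

$$J_4(v)+D(r^0)=\kappa_r\|\phi\|_4^4+O\bigl(d+\sqrt d\,\|\phi\|_4^2\bigr).\tag{15}$$

Next expand $J_3(v_0+r)$. We have $J_3(v_0)=0$, because three frequencies within $\theta$ of $\pm\omega_0$ cannot sum to zero. The terms of degree at least two in $r$ are $O(d)$. The linear term is $\langle\Gamma,r\rangle$, where, in terms of the signals associated with $v_0$,

$$\Gamma=2B^T\mathcal G^*\bigl(C^TCx_2+2L(x_1)^Ty_1\bigr)\simeq2[b_0,b_2]\simeq2\Pi r^0 .$$

Completing the square gives

$$-D(r)+\epsilon J_3(v)=-D(r-\epsilon r^0)+\epsilon^2D(r^0)+O(\epsilon d).\tag{16}$$

Finally, $x_1$ and $[\xi]$ are bounded and $x_1\simeq[\xi]$, so $\|x_1\|_5^5\le c(\|\phi\|_4^4+d)$. Combining this with (15), (16) and $\epsilon^2\sqrt d\|\phi\|_4^2\le\epsilon d+\epsilon^3\|\phi\|_4^4$ yields (14). ∎

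## 3 Main Results

### 3.1 The true gain

The first theorem requires no assumption on the shape of the peak.

**Theorem 1.** For the system (1), with constant uncertainty $H$,

$$0\le\delta(E)\le c\,E^{2n/(4n-1)}$$

for all small $E$. In particular, $\delta(E)=o(E^{1/2})$. For every $n\ge1$ there is a nominal system of order $n$ with $\delta(E)\asymp E^{2n/(4n-1)}$.

*Proof.* By (9), (12) and Lemma 3, $\Lambda\le-d+c\epsilon d^{1/(4n)}$. The maximum of this expression over $d\ge0$ is $c\epsilon^{4n/(4n-1)}$. Since $\epsilon^2\le E$, the upper bound follows.

For sharpness, let $p_n$ be the Butterworth polynomial, which is monic and Hurwitz with $|p_n(j\omega)|^2=1+\omega^{2n}$ and $p_n(0)=1$. Consider

$$p_n(d/dt)\,z=z^2+w .$$

Choose $\varphi\in C_c^\infty(0,1)$ with $2\int\varphi^3>\|\varphi^{(n)}\|^2$; a large multiple of any nonnegative bump will do. Prescribe $z(t)=\alpha^{2n}\varphi(\alpha t)$, and define $w$ by the equation. As $\alpha\to0$,

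$$\begin{aligned}\|z\|^2-\|w\|^2&=-\|z^{(n)}\|^2+2\langle p_n(d/dt)z,z^2\rangle-\|z\|_4^4\\&=\alpha^{6n-1}\Bigl(2\int\varphi^3-\|\varphi^{(n)}\|^2+O(\alpha)\Bigr),\end{aligned}\tag{17}$$

while $\|w\|^2=\alpha^{4n-1}(\|\varphi\|^2+o(1))$. Taking $\alpha$ to be a small multiple of $E^{1/(4n-1)}$ gives $\delta(E)\ge c\alpha^{2n}$. ∎

**Theorem 2.** Let (1) be nominal with a regular peak.

i) At a static peak,
$$\delta(E)=\frac{3^{5/3}|\kappa_s|^{4/3}}{20\,\beta^{1/3}}\,E^{2/3}+o(E^{2/3}).$$

ii) At a resonant peak with $\kappa_r\ge0$,
$$\delta(E)=\frac{\kappa_r^2}{12\beta}\,E^2+o(E^2).$$

iii) At a resonant peak with $\kappa_r<0$, we have $\delta(E)=0$ for all small $E$.

iv) For all small $E$, there is a disturbance of energy $E$ such that

- $\|z\|^2\ge(1+cE^{2/3})\|w\|^2$ and $\|x\|_\infty=O(E^{2/3})$, at a static peak with $\kappa_s\ne0$;
- $\|z\|^2\ge(1+cE^{2})\|w\|^2$ and $\|x\|_\infty=O(E)$, at a resonant peak with $\kappa_r>0$.

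*Proof. Upper bounds.* At a static peak, insert $c\epsilon\sqrt d\le\epsilon^{1/3}d+c\epsilon^{5/3}$ and (11) into (13). This gives

$$\Lambda\le\epsilon|\kappa_s|\|\phi\|_3^3-(1-\epsilon^{1/3})\beta_\theta\|\phi'\|^2+c\epsilon^{5/3}.$$

At a resonant peak,

$$d\le D(v_0)+2D(r-\epsilon r^0)+c\epsilon^2\|\phi\|_4^4 .$$

For small $\epsilon$, the error in (14) can therefore be absorbed, leaving

$$\Lambda\le\epsilon^2(\kappa_r+c\epsilon)\|\phi\|_4^4-(1-c\epsilon)\beta_\theta\|\phi'\|^2 .$$

If $\kappa_r<0$, the right-hand side is nonpositive, which proves iii). For the upper bounds in i) and ii), apply (8), let $E\to0$, and then let $\theta\to0$.

*Lower bounds.* Since $\delta\ge0$, we may assume $\kappa_s\ne0$ or $\kappa_r>0$, respectively. Fix a real $\varphi$ with $\|\varphi\|=1$ and compactly supported Fourier transform. Let $\epsilon=\sqrt E$, and put $\alpha=\epsilon^{2/3}$ in the static case and $\alpha=\epsilon^2$ in the resonant case. For small $\epsilon$, let $v_0$ be the signal with envelope $\phi(t)=\sqrt\alpha\,\varphi(\alpha t)$ and no remainder. By (11),

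$$D(v_0)=\alpha^2\bigl(\beta\|\varphi'\|^2+o(1)\bigr).$$

In the static case take $v=v_0$. Then (13) gives

$$\Lambda=\epsilon^{4/3}\Bigl(\kappa_s\int\varphi^3-\beta\|\varphi'\|^2+o(1)\Bigr).$$

In the resonant case take $v=\mu(v_0+\epsilon r^0)$, where $r^0$ is built from $\phi$ and $\mu$ normalizes $v$. The spectrum of $r^0$ misses the bands and $\|r^0\|^2=O(\epsilon^2)$. Hence $\mu=1+O(\epsilon^4)$, $d=O(\epsilon^4)$, and $v$ has envelope $\mu\phi$. The second term of (14), evaluated for $v$, is $-D(\epsilon\mu(1-\mu)r^0)=o(\epsilon^4)$. Thus

$$\Lambda=\epsilon^4\bigl(\kappa_r\|\varphi\|_4^4-\beta\|\varphi'\|^2+o(1)\bigr).$$

In both cases $\hat v$ is supported on a set of measure $O(\alpha)$, so $\|\mathcal GB(\epsilon v)\|_\infty=O(\epsilon\sqrt\alpha)$.

These signals do not vanish for $t<0$. However, $D$, $J_3$, $J_4$, $\|x_1\|_5$ and $\|x_1\|_\infty$ are continuous on $\mathcal L_2(\mathbb R)$ and translation invariant. Truncating the remote past, translating and renormalizing therefore gives admissible disturbances with the same estimates.

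Letting $\varphi$ approach in $H^1$ the maximizers in (8), with the sign of $\kappa_s$ in the static case, proves i) and ii). Fixing one $\varphi$ for which the leading coefficient is positive, and using Lemma 2, proves iv). ∎

### 3.2 Limits of storage functions

**Theorem 3.** Let (1) be nominal, with $(A,B,C)$ minimal.

i) $\delta_{\rm LMI}(E)=O(E^{1/2})$. If (5) holds, then $\delta_{\rm Q}(E)\asymp\delta_{\rm LMI}(E)\asymp E^{1/2}$.

ii) At a static regular peak with $\kappa_s\ne0$, we have $\delta_{\rm S}(E)\asymp E^{1/2}$.

iii) At a resonant regular peak, $\delta_{\rm S}(E)=O(E)$. If $\kappa_r>0$, then $\delta_{\rm S}(E)\asymp E$.

*Proof.* Apply $w(t)=B^Te^{A^T(1-t)}\zeta$ on $[0,1]$. The derivative of $\zeta\mapsto x(1)$ at zero is the controllability Gramian. By the inverse function theorem and Lemma 2, there are $c_1,c_2>0$ such that, for small $E$,

$$\{|x|\le c_1\sqrt E\}\subset\mathcal R(E)\subset\{|x|\le c_2\sqrt E\}.\tag{18}$$

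*Upper bound in i).* Lemma 1 gives $P_0$ with $\mathcal Q_{P_0,1,0}\succeq0$. Since $A^TP_0+P_0A\preceq-C^TC$, observability implies $P_0\succ0$. Let $P_1\succ0$ solve $A^TP_1+P_1A=-2I$, so that

$$2x^TP_1(Ax+Bw)\le-|x|^2+c_3|w|^2 .$$

For $0<\tau\le1$, put $P=P_0+\tau P_1$ and $\gamma^2=1+(c_3+1)\tau$. Then

$$\mathcal Q_{P,\gamma^2,y}(x,w)\ge\tau(|x|^2+|w|^2)-c|y||x|^2 .$$

Let $\mathcal P$ be the cube of half-side $\rho=(2E/\lambda_{\min}(P_0))^{1/2}$, and let $\tau$ be a large fixed multiple of $\rho$. Then (2) holds for small $E$.

*Lower bound in i).* Let $x^TPx$ be a storage function of level $\gamma$, with $\gamma^2=1+\tau\le2$. By (3), $0\le x^TPx\le2E$ on $\mathcal R(E)$. Hence $|P|\le c$ by (18).

Differentiate (3) inside the smaller ball of (18), and apply the result to both $(x,w)$ and $(-x,-w)$. This gives

$$\mathcal Q_{P,\gamma^2,0}(x,w)\ge2|x^TPF(x,x)|\qquad\text{for }|x|<c_1\sqrt E\text{ and all }w.\tag{19}$$

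So the matrix $\mathbf Q$ of this form is positive semidefinite, and $|\mathbf Q|\le c$.

Let $\zeta=(\xi,q)$, chosen as in (5). Since $A\xi+Bq=j\omega_0\xi$ and $|C\xi|=1$, we have $\zeta^*\mathbf Q\zeta=\tau$. Therefore $|\mathbf Q\zeta|\le c\sqrt\tau$. The first block of $\mathbf Q\zeta$ is

$$-C^TC\xi-(j\omega_0I+A^T)P\xi=-(j\omega_0I+A^T)(P\xi-\eta),$$

and so $|P\xi-\eta|\le c\sqrt\tau$. Moreover, $(\mathrm{Re}\,\zeta)^T\mathbf Q\,\mathrm{Re}\,\zeta\le\tau$. Evaluating (19) at a small fixed multiple of $\sqrt E\,\mathrm{Re}\,\zeta$ yields

$$\tau\ge c\sqrt E\,\Bigl(\bigl|(\mathrm{Re}\,\eta)^TF(\mathrm{Re}\,\xi,\mathrm{Re}\,\xi)\bigr|-c\sqrt\tau\Bigr).$$

By (5), this forces $\tau\ge c\sqrt E$.

*Lower bounds in ii) and iii).* By (3), every solution that starts at the origin and stays in $\mathcal R(E)$ satisfies $\|z\|\le\gamma_{\rm S}(E)\|w\|$, whatever the energy of $w$.

Use the disturbance of Theorem 2 iv) at a larger energy $E'$. Take $E'$ to be a small fixed multiple of $E^{3/4}$ in the static case, and of $E^{1/2}$ in the resonant case. The solution then stays in the smaller ball of (18). Its excess is at least $cE^{1/2}$ and $cE$, respectively.

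*Upper bounds in ii) and iii).* The first follows from i) and (4).

For the second, consider a solution of (1) with $w\in\mathcal L_2$ and $\|x\|_\infty\le\rho:=c_2\sqrt E$. Let $\mathcal S$ be a smooth, real, even multiplier supported in the two bands and equal to one near $\pm\omega_0$. It is bounded on $\mathcal L_\infty$. Moreover, $J_3(\mathcal Sw)=0$ and $\|w-\mathcal Sw\|^2\le cD(w)$.

Expand $J_3(w)-J_3(\mathcal Sw)$ by changing one factor at a time. The signals $x_1,y_1,\mathcal Sx_1,\mathcal Sy_1$ are all $O(\rho)$ in $\mathcal L_\infty$, so $|J_3(w)|\le c\rho\|w\|\sqrt{D(w)}$. By (9) and (10),

$$\|z\|^2-\|w\|^2\le-D(w)+c\rho\|w\|\sqrt{D(w)}+c\rho^2\|w\|^2\le c_4E\|w\|^2.\tag{20}$$

Let $\gamma^2=1+c_4E$. Following [5], define $V(x)$ as the infimum of $\int(\gamma^2|w|^2-|z|^2)$ over the solution segments from $0$ to $x$ that lie in $\mathcal R(E)$. Such segments exist for every $x\in\mathcal R(E)$. Each can be continued with $w=0$ without leaving $\mathcal R(E)$, so (20) gives $V\ge0$ and $V(0)=0$. Concatenation of segments gives (3). ∎

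By Theorems 1 and 3 i), $\delta_{\rm LMI}(E)$ is of strictly larger order than $\delta(E)$ for every nominal minimal system satisfying (5), whether or not its peak is regular.

**Remark 2.** Each row of the table in the Introduction occurs for a system of order at most two.

For $\dot x=-x+x^2+w$, $z=x$, we have $\beta=1$ and $\kappa_s=2$. Thus $\delta(E)/E^{2/3}\to0.786\ldots$, whereas $\delta_{\rm S}\asymp E^{1/2}$.

For $\ddot p+\dot p+p=f+w$, $z=\dot p$, we have $\omega_0=1$ and $\beta=4$. Condition (5) holds for both of the following choices.

- If $f=\dot p^2$, then $\sigma_0=0$, $\sigma_2=4$ and $\kappa_r=2$. Hence $\delta_{\rm LMI}\asymp E^{1/2}$, $\delta_{\rm S}\asymp E$ and $\delta(E)/E^2\to1/12$.
- If $f=p\dot p-2p^2$, then $\sigma_0=-3$, $\sigma_2=5$ and $\kappa_r=-1/2$. Hence $\delta_{\rm LMI}\asymp E^{1/2}$, although $\delta=0$ for small $E$.

### 3.3 Optimization of the feedback gain

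The gap is not an artifact of fixing $K$. Consider the plant

$$\dot\zeta_1=-\zeta_1+\zeta_2+\zeta_1^2+w,\qquad \dot\zeta_2=u,\qquad z=\sqrt2\,(\zeta_1,\zeta_2)^T.\tag{21}$$

**Theorem 4.** For the plant (21), take infima, for each $E$, over all linear feedbacks that make the linearization Hurwitz. With or without the constraint $|u|\le1$,

$$\inf_K\gamma_{\rm LMI}(E)^2-1\ \asymp\ \inf_K\gamma_{\rm S}(E)^2-1\ \asymp\ E^{1/2},\qquad \inf_K\gamma(E)^2-1\ \asymp\ E^{2/3}.$$

*Proof.* Let $u=-k_1\zeta_1-k_2\zeta_2$. Stability means $1+k_2>0$ and $k_1+k_2>0$, and

$$|G(j\omega)|^2=\frac{2(\omega^2+k_1^2+k_2^2)}{(k_1+k_2-\omega^2)^2+(1+k_2)^2\omega^2}.$$

For $k_1=k_2=3$, this equals $(36+2\omega^2)/(36+4\omega^2+\omega^4)$. That closed loop is minimal and has a static regular peak of height one. Theorems 2 and 3, with Remark 1, give the upper bounds.

For the lower bounds we may assume $\|G\|_{\mathcal H_\infty}^2\le3/2$. Evaluating at $\omega^2=k_1+k_2$ gives $(1+k_2)^2\ge4/3$, so $k_2\ge1/7$. Evaluating at $\omega=0$ gives $\lambda:=k_1/k_2\in[1/6,6]$. All constants below are independent of $K$.

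Let $\chi$ be a smooth step, equal to $0$ near $t=0$ and to $1$ near $t=1$. For $0<a\le1$, the path

$$\zeta_1=a(\chi+\dot\chi/k_2),\qquad \zeta_2=-\lambda a\chi$$

solves the closed loop equations for a disturbance of energy at most $ca^2$ on $[0,1]$. Hence $(a,-\lambda a)\in\mathcal R(E)$ when $a$ is a small fixed multiple of $\sqrt E$. This point is an equilibrium for $w=a(1+\lambda-a)$. Applying (3) to the constant solution gives

$$\gamma_{\rm S}(E)^2\ge\frac{2(1+\lambda^2)}{(1+\lambda-a)^2}\ge\Bigl(1-\frac a{1+\lambda}\Bigr)^{-2}\ge1+\frac{2a}7 .$$

For the true gain, prescribe $\zeta_1=\alpha^2\varphi(\alpha t)$, with $\varphi$ as in Theorem 1 for $n=1$. Then $\zeta_2$ is the response of $-k_1/(s+k_2)$ to $\zeta_1$, so $\|\zeta_2\|\le6\|\zeta_1\|$. The required disturbance is $w=\tilde w-\zeta_2$, where $\tilde w=\dot\zeta_1+\zeta_1-\zeta_1^2$. Thus

$$\|w\|^2\le2\|\tilde w\|^2+2\|\zeta_2\|^2\le c\alpha^3,$$

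and, by (17),

$$\|z\|^2-\|w\|^2\ge2\bigl(\|\zeta_1\|^2-\|\tilde w\|^2\bigr)\ge c\alpha^5 .$$

Taking $\alpha$ to be a small multiple of $E^{1/3}$ gives $\gamma(E)^2\ge1+cE^{2/3}$. ∎

### 3.4 LMI conditions of optimal order at a static peak

The barrier in Theorem 3 ii) can be overcome by letting the certificate depend on the energy already spent.

**Theorem 5.** Let (1) be nominal, and let $E>0$ and a polytope $\mathcal P$ be given. Suppose that there are matrices $P_+\succeq P_-\succ0$ and scalars $\gamma>0$, $g_0,g_1,\mu$ such that, for all $i$ and $k$,

$$P_-\succeq\gamma^2E\,a_ka_k^T,\qquad P_+-P_-\succeq\mu E\,a_ka_k^T,\tag{22a}$$

$$\mathcal Q_{P_\pm,g_0,0}\succeq0,\qquad \mathcal Q_{P_\pm,g_1,x_{(i)}}\succeq0,\tag{22b}$$

$$\begin{pmatrix}\gamma^2-g_0&(g_0-g_1)/2\\(g_0-g_1)/2&\mu\end{pmatrix}\succeq0.\tag{22c}$$

Then $\gamma(E)\le\gamma$ and $\mathcal R(E)\subset\{x:x^TP_-x\le\gamma^2E\}$.

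If $(A,B,C)$ is minimal and has a static regular peak, there is a cube $\mathcal P$, independent of $E$, for which (22) is feasible for all small $E$ with $\gamma^2=1+O(E^{2/3})$.

*Proof.* Let $\|w\|^2<E$, and define

$$P(t)=P_+-\frac{P_+-P_-}{E}\int_0^t|w|^2,\qquad V(t)=x(t)^TP(t)x(t).$$

Suppose that $x=x(t)\in\mathcal P$. Write $x=\ell y$, where $\ell=\max_ka_k^Tx\in[0,1]$ and $y\in\mathcal P$. The form $\mathcal Q_{P,g,y}$ is affine in $P$ for fixed $(g,y)$, and affine in $(g,y)$ for fixed $P$. Hence (22b) gives $\mathcal Q_{P(t),\,g_0+\ell(g_1-g_0),\,x}\succeq0$. Using (22a), and then (22c) with the vector $(1,\ell)$, we obtain

$$\dot V+|z|^2\le\bigl(g_0+\ell(g_1-g_0)-\mu\ell^2\bigr)|w|^2\le\gamma^2|w|^2 .$$

Thus $x^TP_-x\le V<\gamma^2E$ as long as $x$ remains in $\mathcal P$. By (22a), $x$ never reaches the boundary of $\mathcal P$. Integration gives $\|z\|\le\gamma\|w\|$. The case $\|w\|^2=E$ follows by continuity.

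For the last assertion, put $s=Ax+Bw$. At a static regular peak, $h(\omega)\ge c\min\{\omega^2,1\}$, while $|j\omega(j\omega I-A)^{-1}B|^2\le c\min\{\omega^2,1\}$. Hence, for some $\nu>0$, the linearization with output $(Cx,\sqrt{2\nu}\,s)$ still has gain at most one. Lemma 1 and observability give $P_0\succ0$ with

$$\mathcal Q_{P_0,1,0}(x,w)\ge2\nu|s|^2 .$$

Since $A$ is invertible, $|x|^2\le c_0(|s|^2+|w|^2)$. Let $\tau=E^{1/3}$ and $P_\pm=P_0\pm\tau I$. From $2\tau|x||s|\le\nu|s|^2+\tau^2|x|^2/\nu$, we get

$$\mathcal Q_{P_\pm,g,y}(x,w)\ge\nu|s|^2+(g-1)|w|^2-\Bigl(\frac{c_0\tau^2}\nu+c_1|y|\Bigr)\bigl(|s|^2+|w|^2\bigr).$$

Fix a cube of half-side $\rho$ on which $c_1|y|\le\nu/2$. For small $E$, all of (22) then holds with

$$g_0=1+\frac{c_0\tau^2}\nu,\qquad g_1=g_0+\frac\nu2,\qquad \mu=\frac{2\tau\rho^2}E,\qquad \gamma^2=g_0+\frac{\nu^2}{16\mu}=1+O(E^{2/3}).\qquad∎$$

For given $K$, $E$ and $\mathcal P$, minimizing $\gamma^2$ subject to (22) is an LMI optimization problem. Its value is never worse than that of (2), which corresponds to $P_+=P_-$, $\mu=0$ and $g_0=g_1=\gamma^2$. The input constraints can be imposed through the further LMIs $u_{i,\max}^2P_-\succeq\gamma^2E\,K_i^TK_i$, where $K_i$ is the $i$-th row of $K$.

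## 4 Conclusions

For nominal NQSs with a minimal linearization that satisfy (5), the $\mathcal L_2$-performance conditions of [1] have the best small-energy order available to quadratic storage functions, but never the true order. At a static regular peak, no storage function of the state improves that order, whereas LMIs scheduled on the spent energy attain the true one. At a resonant regular peak with $\kappa_r>0$, general storage functions improve the order from $E^{1/2}$ to $E$, and the true order is $E^2$.

These comparisons are asymptotic in $E$. They do not cover time-varying uncertainty or the quadratic-regulator problem of [1]. We leave open whether finitely many LMIs can attain the order $E^2$ at a resonant peak, and whether (22) has a counterpart that is also convex in the feedback gain.

## References

[1] A. Merola, C. Cosentino, D. Colacino, F. Amato, "Optimal control of uncertain nonlinear quadratic systems with constrained inputs," arXiv preprint, January 2017.

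[2] F. Amato, C. Cosentino, A. Merola, "On the region of attraction of nonlinear quadratic systems," *Automatica*, 43, 2007.

[3] S.-C. Liao, M. S. Hemati, P. Seiler, "Quadratic constraints for local stability analysis of quadratic systems," arXiv:2209.03565.

[4] A. Enayati Kafshgarkolaei, M. S. Hemati, "Local stability and stabilization of quadratic-bilinear systems using Petersen's lemma," arXiv:2503.21040.

[5] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Rational Mech. Anal.*, 45, 1972.

[6] A. J. van der Schaft, "$L_2$-gain analysis of nonlinear systems and nonlinear state feedback $H_\infty$ control," *IEEE Trans. Automat. Control*, 37, 1992.

[7] U. Topcu, A. Packard, "Local robust performance analysis for nonlinear dynamical systems," *Proc. American Control Conference*, 2009.

[8] E. Summers, A. Chakraborty, W. Tan, U. Topcu, P. Seiler, G. Balas, A. Packard, "Quantitative local $L_2$-gain and reachability analysis for nonlinear systems," *Int. J. Robust Nonlinear Control*, 23, 2013.

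[9] D. N. Tran, C. M. Kellett, P. M. Dower, "Analysis of discrete-time nonlinear $\ell_2$-gain bounds via dynamic programming," *Proc. Australian Control Conference*, 2016.

[10] Y.-M. Ducimetière, E. Boujo, F. Gallaire, "Weak nonlinearity for strong nonnormality," arXiv:2110.08064.

[11] J. P. J. Krebbekx, R. Tóth, A. Das, T. Chaffey, "Amplitude-dependent Bode diagrams via scaled relative graphs," arXiv:2603.09382.

[12] A. Krasnok, "Which pulse maximizes resonant nonlinear conversion?," arXiv:2608.19464.

[13] M. Ehrnström, M. D. Groves, E. Wahlén, "On the existence and stability of solitary-wave solutions to a class of evolution equations of Whitham type," *Nonlinearity*, 25, 2012.

[14] B. Sz.-Nagy, "Über Integralungleichungen zwischen einer Funktion und ihrer Ableitung," *Acta Sci. Math. (Szeged)*, 10, 1941.

[15] A. Rantzer, "On the Kalman–Yakubovich–Popov lemma," *Systems & Control Letters*, 28, 1996.
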